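\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EE}{\mathscr E}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf A Short Proof of the Weighted Super Poincar\'e Inequalities for the Infinite-Dimensional Dirichlet Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of W.~Zhang's weighted super Poincar\'e inequalities for two Dirichlet forms on the infinite-dimensional simplex, with weights $\gamma_i\ge1$ tending to infinity. Zhang's bound on the rate function follows on every bounded range of the parameter, with constants depending on the weights. For the first form we show that these restrictions are necessary.
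\end{abstract}

\section{Introduction}

Fix $k\ge1$ and positive numbers $b_1,\dots,b_k,a$. On the simplex
$$\Delta^{(k)}:=\Big\{x\in[0,1]^k:\ |x|_1:=\sum_{i=1}^kx_i\le1\Big\},$$
put $x_0:=1-|x|_1$. The Dirichlet distribution $\nu=D(b_1,\dots,b_k,a)$ is the probability measure whose density $\rho$ is proportional to $x_0^{a-1}\prod_{i=1}^kx_i^{b_i-1}$. Two Dirichlet forms are attached to it.
\begin{enumerate}
\item[(1)] The first type form and its generator are
$$\EE_\nu(f,g):=\nu\Big(x_0\sum_{i=1}^kx_i\,\partial_if\,\partial_ig\Big),\qquad
L:=\sum_{i=1}^k\big\{x_0x_i\partial_i^2+(b_ix_0-ax_i)\partial_i\big\}.$$
\item[(2)] The second type, or Fleming--Viot, form is
$$\nu\Big(\sum_{i,j=1}^kx_i(\delta_{ij}-x_j)\,\partial_if\,\partial_jg\Big).$$
\end{enumerate}
For any form we abbreviate $\EE(f,f)$ to $\EE(f)$.

In infinite dimensions, let $\alpha_\infty,\alpha_1,\alpha_2,\dots$ be positive with $\theta:=\alpha_\infty+\sum_{i\ge1}\alpha_i<\infty$, and set
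$$\mu_k:=D\Big(\alpha_1,\dots,\alpha_{k-1},\sum_{i\ge k}\alpha_i,\alpha_\infty\Big).$$
Give $\Delta^{(\infty)}:=\{x\in[0,1]^{\mathbb N}:|x|_1\le1\}$ the $\ell^1$ metric, and embed $\Delta^{(k)}$ in it by adding zero coordinates. Feng, Miclo and Wang \cite{FMW} define $\mu=\mu^{(\infty)}_{\alpha,\alpha_\infty}$ as the weak limit of the $\mu_k$. We keep the notation $x_0=1-|x|_1$, and write $\mathcal FC^1$ for the $C^1$ functions of finitely many of the coordinates $x_1,x_2,\dots$

The sharp Poincar\'e inequalities, in finite and infinite dimensions, are due to \cite{FMW} for the first type form and to Stannat \cite{S} for the second. Wang and Zhang \cite{WZ} proved finite-dimensional super Poincar\'e inequalities with a polynomial rate, using localization and isoperimetry. They also deduced from \cite{S} that neither form satisfies a super Poincar\'e inequality in infinite dimensions. Zhang \cite[Theorems 3.1 and 4.1]{Z} then stated such inequalities for forms with weights $\gamma_i\ge1$. The argument in \cite{Z} writes $\mu$ as the image of a product measure. It applies \cite{WZ} to one factor and \cite{FMW} or \cite{S} to the other, and estimates the cross terms from the chain rule separately for each form.

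We keep Zhang's plan of using a super Poincar\'e inequality for finitely many coordinates and a Poincar\'e inequality for the rest, but we split the function differently. We condition on the first coordinates \emph{together with the sum of the remaining ones}. This fixes the coefficient $x_0$, so the two parts of the function are orthogonal for the energy and there are no cross terms. Both required inequalities come from one eigenvalue bound of \cite{FMW}, which we reprove in a few lines. No functional inequality from \cite{FMW,S,WZ,Z} is assumed.

Three points left unstated in \cite{Z} are made explicit here. The weights tend to infinity, the constants $c_n$ may depend on them, and the rate function is never less than $1$. Remark \ref{rem} shows that \cite[Theorem 3.1]{Z} has to be read in this way.

Section 2 contains the properties of the Dirichlet distribution that we need. Section 3 proves the theorem for the first type form. It ends with a complement, not needed for that proof, which gives constants independent of the weights for a different choice of the dimension. Section 4 deduces the theorem for the second type form.

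\section{Properties of the Dirichlet distribution}

We start with the classical partition and independence properties. Let $\xi_0,\xi_1,\xi_2,\dots$ be independent gamma variables with unit scale and shapes $\alpha_\infty,\alpha_1,\alpha_2,\dots$, and let $\Xi$ be their sum. Then $(\xi_1,\dots,\xi_{m-1},\sum_{i\ge m}\xi_i)/\Xi$ has law $\mu_m$. Letting $m\to\infty$ shows that $(\xi_i/\Xi)_{i\ge1}$ has law $\mu$. Since the sum of such gamma variables is independent of their proportions, we have the following for $1\le k<m$.
\begin{enumerate}
\item[(P1)] Under $\mu$, the vector $(x_1,\dots,x_{m-1},\sum_{i\ge m}x_i)$ has law $\mu_m$.
\item[(P2)] Under $\mu_m$, the vector $y:=(x_1,\dots,x_{k-1},x_k+\dots+x_m)$ has law $\mu_k$ and is independent of $(x_k,\dots,x_m)/y_k$.
\item[(P3)] Under $\mu_m$, the vector $(x_k,\dots,x_m)/(1-x_1-\dots-x_{k-1})$ is independent of $(x_1,\dots,x_{k-1})$ and has a Dirichlet law with last parameter $\alpha_\infty$.
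\end{enumerate}

The other property is spectral. The bound $\lambda\ge ad$ below is \cite[Lemma 3.1]{FMW}, and our derivation shortens the recursion in \cite[Proposition 4.1]{FMW}. The passage from the spectrum to a super Poincar\'e inequality is standard; see \cite{W}.

\begin{prp}\label{fin}
Let $\nu=D(b_1,\dots,b_k,a)$. Then
\begin{equation}\label{P}
\Var_\nu(f)\le a^{-1}\EE_\nu(f),\qquad f\in C^1(\Delta^{(k)}).
\end{equation}
For every $r>0$, the least constant $B_\nu(r)$ in
\begin{equation}\label{SP}
\nu(f^2)\le r\EE_\nu(f)+B_\nu(r)\,\nu(|f|)^2,\qquad f\in C^1(\Delta^{(k)}),
\end{equation}
is finite. It equals $1$ when $r\ge1/a$.
\end{prp}

\begin{proof}
Polynomials are dense in $C^1(\Delta^{(k)})$, so it is enough to treat them. Since $\partial_i(x_0x_i\rho)=(b_ix_0-ax_i)\rho$, integration by parts gives $\EE_\nu(f,g)=-\nu(fLg)$. Thus $L$ is symmetric, and it does not raise degrees. Diagonalizing it degree by degree gives an orthonormal basis $(e_l)$ of the polynomials with $Le_l=-\lambda_le_l$, with finitely many $e_l$ of each degree.

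We claim that an eigenfunction of degree $d$ has $\lambda\ge ad$. Put
$$s:=x_1+\dots+x_k,\qquad A:=\sum_i(x_i\partial_i^2+b_i\partial_i),$$
so that $L=(1-s)A-a\sum_ix_i\partial_i$. The top homogeneous part $H$ of the eigenfunction satisfies $sAH=(\lambda-ad)H$. Write $H=s^jq$, where $0\le j\le d$ and $s$ does not divide $q$. The product rule and Euler's identity $\sum_ix_i\partial_iq=(d-j)q$ give
$$sA(s^jq)=s^{j+1}Aq+j\Big(2d-j-1+\sum_ib_i\Big)s^jq.$$
Dividing by $s^j$ and reducing modulo $s$, we obtain
$$\lambda-ad=j\Big(2d-j-1+\sum_ib_i\Big)\ge0.$$

Now $\nu(f^2)=\sum_l\nu(fe_l)^2$ and $\EE_\nu(f)=\sum_l\lambda_l\nu(fe_l)^2$. Every nonconstant $e_l$ has $\lambda_l\ge a$. This proves \eqref{P}, and hence $B_\nu(r)=1$ for $r\ge1/a$. Splitting the first sum at $\lambda_l=1/r$ gives
$$B_\nu(r)\le\sum_{l:\,\lambda_l<1/r}\|e_l\|_\infty^2.$$
This sum is finite, since only degrees below $1/(ar)$ occur in it.
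\end{proof}

\section{The weighted inequality for the first type Dirichlet form}

Given weights $\gamma_i\ge1$, define as in \cite{Z}
$$\widetilde\EE_1(f):=\mu\Big(x_0\sum_{i\ge1}\gamma_ix_i(\partial_if)^2\Big),\qquad
p_n:=\sum_{i=1}^n1\vee(2\alpha_i)+(\alpha_\infty-1)^+,$$
$$r_n:=\frac1{(\sum_{i=1}^n\alpha_i+\alpha_\infty)\inf_{i>n}\gamma_i},\qquad
n(r):=\min\{n\ge1:r_n\le r\}.$$
The statement in \cite{Z} presupposes that $n(r)$ exists for every $r>0$. Since $\theta<\infty$, this is the same as $\gamma_i\to\infty$. Part (2) below is Zhang's theorem.

\begin{thm}\label{main}
Let $\gamma_i\ge1$ for all $i$. For $r>0$, let $\beta^{(1)}(r)\le\infty$ be the least constant in
\begin{equation}\label{WSP}
\mu(f^2)\le r\widetilde\EE_1(f)+\beta^{(1)}(r)\,\mu(|f|)^2,\qquad f\in\mathcal FC^1.
\end{equation}
\begin{enumerate}
\item[\rm(1)] If $k\ge1$ and $r\alpha_\infty\inf_{i\ge k}\gamma_i\ge1$, then $\beta^{(1)}(r)\le B_{\mu_k}(r)<\infty$.
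\item[\rm(2)] If $\gamma_i\to\infty$, there are finite constants $c_n>0$, depending on $n$, the parameters of $\mu$ and the weights, such that
$$\beta^{(1)}(r)\le\max\Big\{1,\ c_n\Big(\frac r3\Big)^{-p_n}\Big\},\qquad r>0,\quad n=n(r).$$
On any prescribed range $0<r\le R$, the $c_n$ can be chosen so that $\beta^{(1)}(r)\le c_n(r/3)^{-p_n}$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Choose $m>k$ such that $f$ depends only on $x_1,\dots,x_{m-1}$. Merging coordinates does not change $x_0$, so by (P1) we may work on $(\Delta^{(m)},\mu_m)$. Write $\EE_{\mu_m}=\EE'+\EE''$, where $\EE'$ contains the terms with $i<k$ and $\EE''$ those with $i\ge k$. With $y$ as in (P2), put
$$g:=\E(f\mid y),\qquad h:=f-g.$$

By (P2), $g=G(y)$ with $G(y):=\int f(y_1,\dots,y_{k-1},y_kz)\,\eta(dz)$, where $\eta$ is the law of $(x_k,\dots,x_m)/y_k$. Thus $G\in C^1(\Delta^{(k)})$ and $\partial_ig=(\partial_{i\wedge k}G)(y)$. Differentiation under the integral gives
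$$\partial_iG=\E(\partial_if\mid y)\quad(i<k),\qquad
y_k\partial_kG=\E\Big(\sum_{i\ge k}x_i\partial_if\,\Big|\,y\Big).$$
In other words, $\partial_ih$ for $i<k$ and $\sum_{i\ge k}x_i\partial_ih$ have conditional mean zero given $y$. In $\EE'(g,h)$ and $\EE''(g,h)$ they are multiplied by $x_0x_i\partial_iG$ and $x_0\partial_kG$, which are functions of $y$. So both cross terms vanish:
\begin{equation}\label{orth}
\EE'(f)=\EE'(g)+\EE'(h),\qquad \EE''(f)=\EE''(g)+\EE''(h).
\end{equation}

We have $\EE_{\mu_k}(G)=\EE'(g)+\EE''(g)$ and $\mu_k(|G|)\le\mu(|f|)$. Hence \eqref{SP} gives
\begin{equation}\label{g}
\mu_m(g^2)\le r\EE'(g)+r\EE''(g)+B_{\mu_k}(r)\,\mu(|f|)^2.
\end{equation}

Next condition on $x_1,\dots,x_{k-1}$. These are functions of $y$, so $h$ has conditional mean zero. By (P3), we may apply \eqref{P} with $a=\alpha_\infty$ in the variables $w_i=x_i/\sigma$, $i\ge k$, where $\sigma=1-x_1-\dots-x_{k-1}$. The scale cancels, since $(1-|w|_1)w_i(\partial_{w_i}h)^2=x_0x_i(\partial_ih)^2$. Therefore
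\begin{equation}\label{h}
\mu_m(h^2)\le\alpha_\infty^{-1}\EE''(h).
\end{equation}

Let $\gamma_*:=\inf_{i\ge k}\gamma_i$. Both $r$ and $\alpha_\infty^{-1}$ are at most $r\gamma_*$. Adding \eqref{g} and \eqref{h} and using \eqref{orth}, we get
$$\mu(f^2)\le r\big\{\EE'(f)+\gamma_*\EE''(f)\big\}+B_{\mu_k}(r)\,\mu(|f|)^2.$$
The expression in braces is at most $\widetilde\EE_1(f)$, which proves (1).

(2) By (1), the nonincreasing function $\beta^{(1)}$ is finite everywhere and equals $1$ for $r\ge1/\alpha_\infty$. Take any $R\ge1/\alpha_\infty$ and set $c_n:=(R/3)^{p_n}\beta^{(1)}(r_n)$. If $r\le R$ and $n=n(r)$, then $r_n\le r$, so
$$\beta^{(1)}(r)\le\beta^{(1)}(r_n)\le c_n(r/3)^{-p_n}.$$
This proves (2).
\end{proof}

\begin{rem}\label{rem}
None of the qualifications in (2) can be removed. Taking $f=1$ gives $\beta^{(1)}\ge1$, so the maximum is needed as $r\to\infty$. Taking $f=x_i$, we have
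$$\mu(f)=\frac{\alpha_i}\theta,\qquad \mu(f^2)=\frac{\alpha_i(1+\alpha_i)}{\theta(\theta+1)},\qquad
\widetilde\EE_1(f)=\frac{\gamma_i\alpha_i\alpha_\infty}{\theta(\theta+1)},$$
and hence
\begin{equation}\label{low}
\beta^{(1)}(r)\ge\frac{\theta}{\theta+1}\cdot\frac{1-r\alpha_\infty\gamma_i}{\alpha_i},\qquad i\ge1.
\end{equation}
Since $\alpha_i\to0$, this has two consequences.

(a) If $r\alpha_\infty\liminf_i\gamma_i<1$, then $\beta^{(1)}(r)=\infty$. So the factor $\alpha_\infty$ in (1) is optimal, and $\beta^{(1)}$ is finite everywhere if and only if $\gamma_i\to\infty$.

(b) The constants $c_n$ must depend on the weights. At $r=1/(\alpha_1+\alpha_\infty)$ we have $n(r)=1$ for all weights, and $r\alpha_\infty<1$. For the weights $\gamma_i=1\vee(i-N)$, inequality \eqref{low} with $i=N$ shows that $\beta^{(1)}(r)\to\infty$ as $N\to\infty$.

The argument printed in \cite{Z} would give constants independent of the weights. However, the last step of its main estimate replaces $\inf_{i\ge1}\gamma_i$ by $\inf_{i>n}\gamma_i$, which is not justified.
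\end{rem}

Because $c_n$ depends on the weights, the value of $p_n$ plays no role in (2). It does matter when the dimension is chosen as in (1), and the constants are then independent of the weights. This follows from (1) and the finite-dimensional estimate \eqref{Nash} below, which is due to Wang and Zhang \cite[Theorem 1.1(1) and Section 3]{WZ}. To keep this complement self-contained too, we prove \eqref{Nash} by the classical method of summing Poincar\'e inequalities over small boxes.

\begin{prp}\label{unif}
For $\nu=D(b_1,\dots,b_k,b_0)$ there is a constant $C_\nu$ such that, for all $r>0$,
\begin{equation}\label{Nash}
B_\nu(r)\le C_\nu(1+r^{-p}),\qquad p:=\sum_{i=1}^k1\vee(2b_i)+(b_0-1)^+.
\end{equation}
Consequently, if all $\gamma_i\ge1$, $r\alpha_\infty\inf_{i\ge k}\gamma_i\ge1$ and $\sum_{i\ge k}\alpha_i\le\frac12$, then
$$\beta^{(1)}(r)\le C_{\mu_k}(1+r^{-p_k}).$$
\end{prp}

\begin{proof}
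Write $\lesssim$ for an inequality up to a factor depending only on $\nu$, and put $W:=x_0\sum_{i\ge1}x_i(\partial_if)^2$. Up to null sets, $\Delta^{(k)}$ is the disjoint union of the regions $\{x_j=\max_{0\le i\le k}x_i\}$, $0\le j\le k$. Fix $j$ and put $u_i:=x_i/x_j$. The coordinates $(u_i)_{i\ne j}$ identify the $j$th region with $[0,1]^k$. In these coordinates $\nu$ is a constant multiple of $x_j^{b_0+\dots+b_k}\pi$, where
$$\pi:=\prod_{i\ne j}u_i^{b_i-1}du_i.$$
Since $x_j\ge1/(k+1)$, the measures $\nu$ and $\pi$ are comparable there. With the convention $\partial_0f:=0$, the chain rule gives $\partial_{u_i}f=x_j(\partial_if-\sum_lx_l\partial_lf)$. By Cauchy--Schwarz,
\begin{equation}\label{chart}
u_0(\partial_{u_0}f)^2\lesssim W\quad(\text{if }j\ne0),\qquad
u_0u_i(\partial_{u_i}f)^2\lesssim W\quad(i\ne0,j).
\end{equation}

For an integer $N\ge1$, cut the cube into boxes $Q$ at the values $u_0=l/N$ (if $j\ne0$) and $u_i=(l/N)^2$ for $i\ne0,j$, where $0\le l\le N$. The corresponding sides have mass $\gtrsim N^{-(1\vee b_0)}$ and $\gtrsim N^{-(1\vee2b_i)}$. As the index $j$ is omitted, $\pi(Q)\gtrsim N^{-p}$.

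Let $\pi_Q$ and $\pi_I$ be the normalized measures on a box $Q$ and on one of its sides $I$. Then
\begin{equation}\label{one}
\Var_{\pi_I}(\varphi)\lesssim\frac{|I|^2}{\max I}\,\pi_I\big(u\,\varphi'(u)^2\big).
\end{equation}
If $0\in I$, this follows by scaling from \eqref{P} for $D(b_i,1)$. Otherwise $u$ varies on $I$ by a factor at most $4$, and it follows from the Poincar\'e inequality for Lebesgue measure on an interval. The ratio $|I|^2/\max I$ is at most $1/N$ for $u_0$, and at most $4/N^2$ for the other coordinates.

Suppose $j\ne0$, and let $I$ be the $u_0$-side of $Q$. Put $\omega:=u_0/\pi_I(u_0)$ and $\bar f:=\pi_I(\omega f)$, which is a function of the other coordinates. Since $\pi_I(u_0)\gtrsim\max I\ge1/N$, we have $\omega\lesssim1$ and $\omega\lesssim Nu_0$. Jensen's inequality gives
$$\pi_I\big((f-\bar f)^2\big)\lesssim\Var_{\pi_I}(f),\qquad
(\partial_{u_i}\bar f)^2\lesssim N\pi_I\big(u_0(\partial_{u_i}f)^2\big)\quad(i\ne0,j).$$
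Combining these with \eqref{one}, the tensorization of variance and \eqref{chart}, we find
$$\Var_{\pi_Q}(f)\le2\pi_Q\big((f-\bar f)^2\big)+2\Var_{\pi_Q}(\bar f)\lesssim N^{-1}\pi_Q(W).$$
If $j=0$, then $u_0=1$ and the same bound holds with $\bar f:=f$. In both cases,
$$\int_Qf^2d\pi\lesssim N^{-1}\int_QW\,d\pi+N^p\Big(\int_Q|f|\,d\pi\Big)^2.$$
Summing over $Q$ and $j$ gives $\nu(f^2)\le CN^{-1}\EE_\nu(f)+CN^p\nu(|f|)^2$, with $C$ depending only on $\nu$. Taking $N=\lceil C/r\rceil$ proves \eqref{Nash}.

Finally, if $\nu=\mu_k$ and $\sum_{i\ge k}\alpha_i\le\frac12$, then $p=p_k$. The last assertion now follows from Theorem \ref{main}(1).
\end{proof}

\section{The weighted inequality for the second type Dirichlet form}

The second weighted form of \cite{Z} depends on an integer $n\ge1$:
$$\widetilde\EE_{2,n}(f):=\mu\Big(\frac1{1-\sum_{l>n}x_l}\sum_{i,j\ge1}\gamma_i\gamma_jx_i(\delta_{ij}-x_j)\,\partial_if\,\partial_jf\Big).$$
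Zhang takes $n=n(r)$. (The statement of \cite[Theorem 4.1]{Z} has $\inf_{i>1}\gamma_i$, for which no $n$ exists when $r$ is small. We use $\inf_{i>n}\gamma_i$, as at the end of its proof.) The pointwise comparison of the two types of forms in \cite[Section 3]{WZ} reduces this case to the previous one.

\begin{thm}
Let $\gamma_i\ge1$ and $\gamma_i\to\infty$. There are finite constants $c_n'>0$, depending on $n$, the parameters of $\mu$ and the weights, such that for every $r>0$ and $n=n(r)$,
$$\mu(f^2)\le r\widetilde\EE_{2,n}(f)+\beta^{(2)}(r)\,\mu(|f|)^2,\qquad f\in\mathcal FC^1,$$
holds with
$$\beta^{(2)}(r)\le\max\Big\{1,\ c_n'\Big(\frac r2\Big)^{-p_n}\Big\}.$$
On any prescribed range $0<r\le R$, the $c_n'$ can be chosen so that $\beta^{(2)}(r)\le c_n'(r/2)^{-p_n}$.
\end{thm}

\begin{proof}
Put $v_i:=\gamma_i\partial_if$. By Cauchy--Schwarz, $(\sum_ix_iv_i)^2\le|x|_1\sum_ix_iv_i^2$, so
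$$\sum_{i,j}x_i(\delta_{ij}-x_j)v_iv_j\ge x_0\sum_ix_iv_i^2\ge x_0\sum_i\gamma_ix_i(\partial_if)^2.$$
The factor $(1-\sum_{l>n}x_l)^{-1}$ is at least $1$, so $\widetilde\EE_{2,n}\ge\widetilde\EE_1$ for every $n$. Theorem \ref{main}(2) gives the result with $\beta^{(2)}:=\beta^{(1)}$ and $c_n':=(3/2)^{p_n}c_n$.
\end{proof}

\end{document}
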